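# Noise Estimation for Probabilistic PLS without the Eigengap Correction: Closed-Form Estimators, Error Bounds, and Exact Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-noise fitting of probabilistic partial least squares (PPLS) starts from a spectral estimate of the noise variance $\sigma^2$. Hu and Wang (2026) bound its error by a parametric term plus a correction that depends on the rank, the eigengap and the signal size. We show that a closed-form estimator needs no such correction once the weakest factor exceeds a constant multiple of the detection threshold. The bound holds in finite samples, with absolute constants, for arbitrarily strong factors and for ranks up to half the sample size $N$. We then determine the optimal constant when the dimension, and possibly the rank, is proportional to $N$ and the factor strengths are unknown. Under explicit separation conditions the local minimax variance is $32\sigma^8/\{N^2(b-a)^2\}$, where $[a,b]$ is the interval filled by the nonzero sample noise eigenvalues. A reweighted closed-form estimator attains it. At proportional rank this variance depends on the signal and is strictly smaller than that of Mestre's estimator.

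## 1 Introduction

One view of the PPLS model consists of $N$ Gaussian observations in $\mathbb R^p$ whose covariance $\Sigma$ is $\sigma^2I_p$ plus a signal of rank $r$. Hu and Wang (2026) estimate $\sigma^2$ by the average $\hat\sigma_0^2$ of the $p-r$ smallest sample eigenvalues. Their main theorem states that, for $N>p$ and with probability at least $1-\delta$,

$$
|\hat\sigma_0^2-\sigma^2|\le \sigma^2\sqrt{\frac{2\ln(4/\delta)}{N(p-r)}}+C\,\frac{\|\Sigma\|_{\rm op}^2\,p}{(p-r)N\theta},\tag{1}
$$

where $\theta$ is the smallest factor variance. They also give a lower bound of the order of the first term.

Two questions remain. The second term in (1) grows with the signal, and its proof absorbs a factor $r$ into $C$, so it does not tend to zero when $r\asymp N$. Can another estimator avoid it? If so, is $N(p-r)$ the correct effective sample size when the loadings are unknown?

**This paper makes three contributions.**

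1. **A finite-sample bound without the correction.** If $\theta$ exceeds a constant multiple of $\sigma^2\sqrt{(p+\ln(1/\delta))/N}$, the second term of (1) can be deleted, whatever the value of $\|\Sigma\|_{\rm op}$. For smaller $\theta$, the same estimator obeys a bound free of $\theta$ and $\|\Sigma\|_{\rm op}$ (Theorem 1).

2. **An efficient estimator.** When $p-r\asymp N$ and the noise and signal eigenvalues separate, one reweighting step gives a centered normal limit with effective sample size $n_{\rm eff}=\{N(b-a)/(4\sigma^2)\}^2$ (Theorem 2).

3. **A lower bound with the exact constant.** If the sample signal eigenvalues also exceed the upper edge of pure noise, no estimator does better (Theorem 3). The effective sample size is asymptotic to $N(p-r)$ if and only if $r=o(N)$ (Proposition 1).

## 2 Related Work

**Noise estimation at fixed rank.** The estimator $\hat\sigma_0^2$ is the maximum likelihood estimator of probabilistic PCA (Tipping and Bishop, 1999). Its bias appears in the fixed-dimension expansions of Lawley (1956), and our first estimator is a plug-in form of his correction. Other corrections are due to Kritchman and Nadler (2008) and Chételat and Wells (2014). Passemier, Li and Yao (2017) prove a centered normal limit for a corrected estimator when $p\asymp N$, the rank is fixed, and the factors exceed the threshold of Baik, Ben Arous and Péché (2005).

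**Eigenvalues of large multiplicity.** The closest work at proportional rank is that of Mestre (2008), who estimates finitely many separated population eigenvalues. Yao, Couillet, Najim and Debbah (2011) prove a central limit theorem for his estimator with complex Gaussian data. Neither result is a finite-sample bound or an optimality statement. Here the factor strengths may all be different.

**Efficiency and proof techniques.** Koltchinskii (2021) establishes efficiency for smooth covariance functionals in dimensions of smaller order than $N$, where the classical information bound applies. Our change of variables in Theorem 1 and our weights in Theorem 2 are inspired by loop equations and transport for log-gases (Johansson, 1998; Bekerman, Leblé and Serfaty, 2018). Our priors build on the observation of Onatski, Moreira and Hallin (2013) that a weak spike in a random direction tilts the likelihood by a linear spectral statistic.

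## 3 Model

### 3.1 The PPLS marginal

The rows of $X\in\mathbb R^{N\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors, where

$$
\Sigma=W\operatorname{diag}(\theta_1,\dots,\theta_r)W^\top+\sigma^2I_p,\qquad W^\top W=I_r,\qquad \theta_1\ge\dots\ge\theta_r=\theta>0 .
$$

We assume $1\le r<\min(N,p)$ and put

$$\lambda_i=\sigma^2+\theta_i,\qquad m=p-r,\qquad n=m(N-r).$$

The eigenvalues of $S=X^\top X/N$ are $x_1>\dots>x_r>y_1\ge\dots\ge y_m$. If the data are centered at their sample mean, replace $N$ by $N-1$. All statements are scale equivariant, so the proofs take $\sigma^2=1$.

### 3.2 Noise estimation strategy

Let $h_{ij}=y_j/(x_i-y_j)$. The first estimator is

$$
\tilde\sigma^2=\frac{N\sum_jy_j}{n-\sum_{i,j}\min\{h_{ij},\frac14\sqrt{N/p}\}} .\tag{2}
$$

For the second, define for a smooth weight $\chi$

$$
T(\chi)=\frac{N\sum_jy_j\chi(y_j)}{\displaystyle\sum_j\chi(y_j)\Big(N-p-\sum_ih_{ij}\Big)+\sum_{j,k}\frac{y_j\chi(y_j)-y_k\chi(y_k)}{y_j-y_k}},
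$$

where a divided difference with $y_j=y_k$ means a derivative. Thus $T(1)$ is (2) without the cap. Let $\hat b=y_1$, let $\hat a$ be the smallest nonzero $y_j$, and set

$$
\hat q(z)=\frac1{T(1)}+\frac1N\sum_{i=1}^r\frac{x_i}{(x_i-z)\sqrt{(x_i-\hat a)(x_i-\hat b)}},\qquad \hat\sigma^2=T(1/\hat q).\tag{3}
$$

If $T(1)\le0$ or an expression is undefined, put $\hat\sigma^2=\hat\sigma_0^2$.

### 3.3 An exact augmented likelihood

Averaging the likelihood over $W$ gives an integral with no usable closed form. Adjoining two auxiliary variables makes the density explicit. Let $\hat U=(\hat U_1,\hat U_0)$ be a measurable eigenbasis of $S$, with $\hat U_1$ corresponding to $D=\operatorname{diag}(x_1,\dots,x_r)$.

**Lemma 1 (Augmented density).** *Let $\Lambda$ be a symmetric $r\times r$ matrix with $0\prec\Lambda\prec\tau I$, and let $\Omega=\tau I-\Lambda$. Draw $W$ uniformly from the Stiefel manifold and put $\Sigma^{-1}=\tau I-W\Omega W^\top$, so that $\sigma^2=1/\tau$. There are a random orthogonal matrix $O\in\mathbb R^{r\times r}$ and a random $J\in\mathbb R^{m\times r}$ such that*

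$$\Delta:=O\Omega O^\top-J^\top J=\hat U_1^\top W\Omega W^\top\hat U_1,$$

*and $(X,O,J)$ has density*

$$
C(\tau,\Lambda)\exp\Big\{-\frac N2\Big[\tau\sum_jy_j+\operatorname{tr}(DO\Lambda O^\top)+\sum_{i,j}(x_i-y_j)J_{ji}^2\Big]\Big\}\frac{\mathbf 1\{\Delta\succ0\}}{\sqrt{\det\Delta}}\tag{4}
$$

*with respect to Lebesgue $\times$ Haar $\times$ Lebesgue measure. The function $C$ is positive and continuous.*

*Proof.* Put $M_k=\hat U_k^\top W\Omega^{1/2}$ for $k=0,1$. Let $O$ be the orthogonal polar factor of $M_1$, and let $J=M_0O^\top$. Since $M_1^\top M_1+M_0^\top M_0=\Omega$, we have $M_1M_1^\top=\Delta$. Hence

$$\operatorname{tr}(\Sigma^{-1}S)=\tau\operatorname{tr}S-\operatorname{tr}(D\Delta)-\sum_{i,j}y_jJ_{ji}^2,$$

which is the bracket in (4).

It remains to push forward the uniform law of $W$ for fixed $X$. The block $U_0=\hat U_0^\top W$ has density proportional to $\det(I-U_0^\top U_0)^{(p-m-r-1)/2}$ on $\{U_0^\top U_0\prec I\}$ (Eaton, 1989, Chapter 7). The exponent is $-1/2$. By invariance under rotations of the other block, $O$ is Haar distributed and independent of $U_0$. The linear substitution $J=U_0\Omega^{1/2}O^\top$ gives (4). ∎

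We also need a lower bound on $\Delta$. Suppose that $S\succeq s_-I$ with $s_-<x_r$, and that $w^\top Sw\le s_+$ for all unit vectors $w\perp W$. Then $\|\hat U_1^\top w\|^2\le\vartheta:=(s_+-s_-)/(x_r-s_-)$ for such $w$. The squared singular values of $\hat U_1^\top W$ are therefore at least $1-\vartheta$, and

$$\Delta\succeq(1-\vartheta)\,O\Omega O^\top.\tag{5}$$

### 3.4 Spectral preliminaries

This subsection is not needed for Theorem 1. Define

$$
\nu_N=\frac1N\sum_{i\le r}\delta_{\lambda_i},\qquad H_N=\frac mN\delta_{\sigma^2}+\nu_N,\qquad \psi_N(\alpha)=\alpha\Big(1+\int\frac{\lambda\,dH_N(\lambda)}{\alpha-\lambda}\Big).
$$

We consider sequences of models with $N\to\infty$ and a fixed margin $\eta>0$.

**Assumption 1 (Separation).** We have $\eta\le m/N\le1/\eta$ and $\lambda_1\le\sigma^2/\eta$. Moreover, $\psi_N'(\alpha_*)\ge\eta$ for some $\alpha_*\in[\sigma^2+\eta\sigma^2,\lambda_r-\eta\sigma^2]$.

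**Assumption 2 (Signal above the pure-noise edge).** The point $\alpha_*$ also satisfies $\psi_N(\alpha_*)\ge\sigma^2\{(1+\sqrt{m/N})^2+\eta\}$.

If $r=o(N)$, the conditions on $\alpha_*$ say exactly that $\theta/\sigma^2$ exceeds the detection threshold $\sqrt{p/N}$ by a margin. If $r/N$ stays bounded away from one, they hold once $\theta/\sigma^2$ exceeds a constant: take $\alpha_*$ to be a small fixed multiple of $\lambda_r$.

The derivative $\psi_N'(\alpha)=1-\int\lambda^2(\alpha-\lambda)^{-2}dH_N$ is decreasing on $(-\infty,\sigma^2)$ and concave on $(\sigma^2,\alpha_*)$. It has exactly one zero in each interval, say $\alpha_a$ and $\alpha_b$. Put

$$
a_N=\psi_N(\alpha_a),\qquad b_N=\psi_N(\alpha_b),\qquad n_{\rm eff}=\Big(\frac{N(b_N-a_N)}{4\sigma^2}\Big)^2 .
$$

Cauchy–Schwarz, applied to the divided difference of $\psi_N$, gives $a_N<b_N$.

It suffices to prove the asymptotic results along subsequences. We therefore take $\sigma^2=1$ and assume that $\alpha_*$ converges and that $H_N\to H=\gamma_0\delta_1+\nu$ weakly. Symbols without the subscript $N$ refer to the limit. In particular $a_N\to a$ and $b_N\to b$. Write $x_*=\psi(\alpha_*)$.

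Let $\gamma=\lim p/N$. Let $\mu$ be the generalized Marchenko–Pastur law associated with $H$, normalized to have mass $\gamma$; it has mass $(\gamma-1)_+$ at zero. Put $G(z)=\int(z-x)^{-1}d\mu(x)$ and $g=zG-\gamma$, and let $\mathcal S$ be the support of $x\,d\mu(x)$. Define $\mu_N$ and $g_N$ in the same way from $H_N$. We use three published results.

**Fact 1** (Silverstein and Choi, 1995). *The function $\psi$ maps $\{\alpha\notin\operatorname{supp}H:\int\lambda^2|\alpha-\lambda|^{-2}dH<1\}$ conformally onto $\mathbb C\setminus\mathcal S$. It preserves each half-plane and is increasing on the real points of this set. Its inverse is $\alpha(z)=z/(1+g(z))$.*

Thus $\mathcal S\cap(-\infty,x_*]=[a,b]$. Fix $b'\in(b,x_*)$ and a large $x^*$, and put $I_0=[0,b']$ and $I_1=[x_*,x^*]$.

**Fact 2** (Exact separation; Bai and Silverstein, 1998, 1999). *In probability, $\hat a\to a$ and $\hat b\to b$. With probability tending to one, all $x_i$ lie in a fixed compact subset of $(x_*,x^*)$. For large $N$, $\mu_N(I_0)=m/N$ and $\mu_N(I_1)=r/N$.*

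Let $\mu_k$ be the restriction of $\mu$ to $I_k$, with transform $G_k$. Surround $I_0$ and $I_1$ by positively oriented circles $\mathcal C_0$ and $\mathcal C_1$, with real centers and disjoint closed discs. Put $\mathcal C=\mathcal C_0\cup\mathcal C_1$ and $\langle F\rangle=\frac1{2\pi i}\oint_{\mathcal C_0}F(z)\,dz$.

**Fact 3** (Bai and Silverstein, 2004; Najim and Yao, 2016, Theorems 2 and 3). *For $f\in C_c^\infty(\mathbb R)$, the statistics $L_N(f)=\operatorname{tr}f(S)-N\int f\,d\mu_N$ converge jointly to Gaussian variables $L(f)$, and their means converge. If $f$ and $\varphi$ are analytic on each of the two discs, then*

$$
\mathbb EL(f)=-\frac1{4\pi i}\oint_{\mathcal C}f\,\frac{\alpha''}{\alpha'}\,dz,
$$

$$
\operatorname{Cov}(L(f),L(\varphi))=\frac2{(2\pi i)^2}\oint_{\mathcal C'}\oint_{\mathcal C}\frac{f(z)\varphi(z')\alpha'(z)\alpha'(z')}{(\alpha(z)-\alpha(z'))^2}\,dz\,dz',
$$

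*where $\mathcal C'$ consists of slightly larger circles.*

These are the formulas of Najim and Yao for real Gaussian data, converted to contour integrals by Green's theorem. Test functions given on $I_0\cup I_1$ are extended smoothly, with a fixed compact support.

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. By the Hoffman–Wielandt inequality for singular values, $L_N(f)$ is a $C\|f'\|_\infty$-Lipschitz function of $Z$. Hence

$$L_N(f)-\mathbb EL_N(f)\ \text{ is sub-Gaussian with variance proxy } C\|f'\|_\infty^2.\tag{6}$$

By the Banach–Steinhaus theorem, the means are uniformly bounded on bounded sets of test functions.

Finally, put $z_0=(a+b)/2$, $\kappa=(b-a)^2/16$, and

$$
s(z)=\sqrt{(z-a)(z-b)},\qquad u=\tfrac12(z-z_0-s),\qquad v=\tfrac12(z-z_0+s),
$$

with $s(z)\sim z$ at infinity. Then $uv=\kappa$, and $v$ maps $\mathbb C\setminus[a,b]$ conformally onto $\{|w|>\sqrt\kappa\}$. Let $\mathcal D$ and $\mathcal D'$ be the closed regions bounded by $\mathcal C_0$ and $v(\mathcal C_0)$. The next two lemmas are proved in the appendix.

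**Lemma 2 (Structure of the noise cluster).** *The following hold for $H$, and for $H_N$ when $N$ is large.*

1. *We have $\alpha=A\circ v$ on $\mathcal D\setminus[a,b]$, where $A$ is analytic and injective on $\mathcal D'$, commutes with conjugation and omits $\operatorname{supp}\nu$. Moreover, $A(0)=1$ and $A'(0)=\gamma_0/\kappa$.*
2. *With $q(z)=1+\int\frac{x\,d\mu_1(x)}{(x-z)s(x)}$, we have $z-1-g-zG_0=sq$. The functions $Q=G_0\,(z-1-g)$ and $E=2zG_0+sq$ extend analytically to $\mathcal D$.*
3. *We have $\int y\,d\mu_0=\gamma_0\big(1-\int\frac{\lambda}{\lambda-1}d\nu\big)$.*

**Lemma 3 (Variance and mean).** *Let $F(w)=\sum_{k\ge1}F_kw^k$ have real coefficients and be analytic on $\mathcal D'$. Put $f_F=F(u)+F(v)$ on $I_0$ and $f_F=F(u)$ on $I_1$. Then*

$$\operatorname{Var}L(f_F)=2\sum_{k\ge1}kF_k^2\kappa^k.$$

*The choice $F(w)=w$ gives the function $f_*$ equal to $z-z_0$ on $I_0$ and to $u$ on $I_1$, and $L(f_*)\sim\mathcal N(0,2\kappa)$.*

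## 4 Theoretical Guarantees

### 4.1 Finite-sample error bound

**Theorem 1 (Error bound without the eigengap correction).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge p$, $r\le N/2$, $\delta\in(0,1)$ and $\omega:=\ln(8/\delta)\le cN$. Put $\zeta=\sqrt{(p+\omega)/N}$ and $\varepsilon=\zeta\sigma^2/\theta$.*

*(i) If $\varepsilon\le c$, then with probability at least $1-\delta$,*

$$
|\tilde\sigma^2-\sigma^2|\le 2\sigma^2\sqrt{\frac{\omega}{(N-r)(p-r)}}\,\Big(1+C\varepsilon+C\sqrt{\omega/n}\Big).
$$

*(ii) For every signal, with probability at least $1-\delta$,*

$$|\tilde\sigma^2-\sigma^2|\le C\sigma^2\big(\sqrt{\omega/n}+r\zeta/m\big).$$

*Proof.* **Proof roadmap.** Rescaling the noise eigenvalues in (4) produces a likelihood ratio whose linear term is the estimation error. Steps 1 and 2 control the remaining terms, Step 3 proves (i), and Step 4 proves (ii). The law of the eigenvalues does not depend on $W$, so we take $W$ uniform.

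**Step 1 (Good event).** The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt N\pm(\sqrt k+\sqrt{2\omega})$, each side failing with probability at most $e^{-\omega}$ (Davidson and Szarek, 2001). Apply this to $Z$ and $ZW$. With probability at least $1-3e^{-\omega}$, the eigenvalues of $Z^\top Z/N$ lie in $[1-C\zeta,1+C\zeta]$ and

$$x_r\ge\lambda_{\min}(W^\top SW)\ge(1+\theta)\big(1-\min\{\tfrac34,2\zeta\}\big)^2\ge1-4\zeta+\theta/16 .$$

Then (5) applies with $s_\pm=1\pm C\zeta$, and $y_1\le s_+$ by the min–max principle. For $\varepsilon\le c$, the event

$$\mathcal G=\{y_1\le C,\ \ x_r-y_1\ge\theta/32,\ \ \Delta\succeq\tfrac34O\Omega O^\top\}$$

therefore has probability at least $1-3e^{-\omega}$. On $\mathcal G$ we have $h_{ij}\le h_*:=C/\theta\le C\varepsilon\sqrt{N/p}$, so the cap in (2) is inactive.

**Step 2 (Size of $J$).** Put $K_{ji}=\sqrt{N(x_i-y_j)}\,J_{ji}$. By (4) and the Jacobian of the singular value decomposition, the density $\pi$ of $(x,y,O,K)$ is a function of $(x,O)$ times

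$$
\prod_jy_j^{(N-p-1)/2}\prod_{j<k}(y_j-y_k)\prod_{i,j}(x_i-y_j)^{1/2}\;e^{-\frac N2\sum_jy_j-\frac12\|K\|_F^2}\,\frac{\mathbf 1\{\Delta\succ0\}}{\sqrt{\det\Delta}} .
$$

For any rescaling $\Phi$ of $y$ or of $K$, a change of variables gives

$$\mathbb E\big[|\det\Phi'|\,(\pi\circ\Phi)/\pi\big]\le1.\tag{7}$$

First let $\Phi$ replace $K$ by $K/2$. The new $\Delta$ lies between $\Delta$ and $O\Omega O^\top$, so (7) yields

$$\mathbb E\big[\mathbf 1_{\mathcal G}e^{3\|K\|_F^2/8}\big]\le2^{mr}(4/3)^{r/2}\le e^{mr}.$$

After removing from $\mathcal G$ an event of probability at most $e^{-\omega}$, we have $\|K\|_F^2\le3(mr+\omega)$, and hence $\|J\|_F^2\le Cm\zeta^2/\theta$.

**Step 3 (Rescaling the noise eigenvalues).** Now let $\Phi$ replace $y$ by $(1+t)y$, with $t=\pm2\sqrt{\omega/n}$ and $K$ fixed. On $\mathcal G$ we have $|t|h_*\le C\varepsilon/\sqrt m$, so the ordering of the eigenvalues is preserved. The new matrix $J_t$ has entries $J_{ji}(1-th_{ij})^{-1/2}$, so $\|J_t-J\|_F\le|t|h_*\|J\|_F$. Since $\|\Omega^{-1}\|_{\rm op}=1+1/\theta$,

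$$\|(J_t-J)O\Omega^{-1/2}\|_{\rm op}^2\le C\varepsilon^2(\zeta\varepsilon+\varepsilon^2)\le\tfrac1{16}.$$

As $\|JO\Omega^{-1/2}\|_{\rm op}\le1/2$, the new $\Delta$ is positive definite.

The function $J\mapsto-\frac12\ln\det(O\Omega O^\top-J^\top J)$ is convex, with gradient $J\Delta^{-1}$. Its increment is therefore at least

$$-|t|h_*\|J\|_F^2\|\Delta^{-1}\|_{\rm op}\ \ge\ -C\varepsilon^2|t|\,m(1+1/\theta)\ \ge\ -C\varepsilon^2\omega .$$

The last step uses $m(1+1/\theta)\le C\sqrt n\,(\zeta+\varepsilon)$.

Including the Jacobian, the total power of $1+t$ is $m(N-p-1)/2+m(m-1)/2+m=n/2$. On $\mathcal G$, the logarithm of the ratio in (7) is thus at least

$$
\frac n2\ln(1+t)-\frac{tN}2\sum_jy_j+\frac12\sum_{i,j}\ln(1-th_{ij})-C\varepsilon^2\omega\ \ge\ \frac t2R-\omega\,(1+C\varepsilon^2+C|t|),
$$

where $R=n-\sum h_{ij}-N\sum y_j$. Here we used $nt^2/4=\omega$ and $t^2mrh_*^2\le C\varepsilon^2\omega$.

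By (7) and Markov's inequality, this logarithm exceeds $\omega$ with probability at most $e^{-\omega}$ for each sign of $t$. With probability at least $1-6e^{-\omega}$, therefore,

$$|R|\le2\sqrt{n\omega}\,\big(1+C\varepsilon^2+C\sqrt{\omega/n}\big).$$

Since $\tilde\sigma^2-1=-R/(n-\sum h_{ij})$ and $\sum h_{ij}\le mrh_*\le C\varepsilon n$, part (i) follows.

**Step 4 (Arbitrary signals).** Let $\Pi$ project $\mathbb R^N$ onto the orthogonal complement of the columns of $XW$. The Eckart–Young theorem gives $N\sum y_j\le\|\Pi X\|_F^2$. The right side has the $\chi_n^2$ law, because $XW$ is independent of $X(I-WW^\top)$. The denominator in (2) lies between $n(1-r/(2\sqrt{Np}))$ and $n$, and $r/(2\sqrt{Np})\le\min\{1/2,r\zeta/m\}$. The chi-squared tail bound gives the upper estimate.

For the lower estimate, $\Sigma\succeq I$ implies that the ordered eigenvalues of $S$ dominate those of $Z^\top Z/N$. With probability at least $1-2e^{-\omega}$,

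$$m\tilde\sigma^2\ge\sum_jy_j\ge\|Z\|_F^2/N-r(1+C\zeta)\ge m-2\sqrt{p\omega/N}-Cr\zeta .$$

Finally, $\sqrt{p\omega/N}\le\sqrt{m\omega/N}+r\zeta$. ∎

**Remark 1 (Comparison with (1)).** With its dependence on $r$ and $\delta$ restored, the correction obtained in the proof of (1) has order $r\zeta^2\|\Sigma\|_{\rm op}^2/(m\theta)$. Theorem 1 replaces it by

$$C\sigma^2\,\frac{r\zeta}m\,\mathbf 1\{\theta<\zeta\sigma^2/c\}.$$

This is never larger, up to an absolute constant, and it vanishes above the threshold. The leading factor $2$ in (i) is the Gaussian tail constant. For fixed $p$, the limit of $\sqrt{Nm}(\hat\sigma_0^2/\sigma^2-1)$ is $\mathcal N(0,2)$, so the factor $\sqrt2$ in (1) must itself be raised to $2$ to hold for all small $\delta$.

### 4.2 Asymptotic normality at proportional rank

**Theorem 2 (Limit law of the reweighted estimator).** *Under Assumption 1,*

$$\sqrt{n_{\rm eff}/2}\;\big(\hat\sigma^2/\sigma^2-1\big)\xrightarrow{d}\mathcal N(0,1).$$

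*The same holds with $n_{\rm eff}$ replaced by $\{N(\hat b-\hat a)/(4\hat\sigma^2)\}^2$.*

Since every sequence satisfying Assumption 1 is allowed, the convergence is uniform for fixed $\eta$. The case $p>N$ is included.

*Proof.* We work on the event that all $y_j\in I_0$ and all $x_i\in I_1$.

**Step 1 (Contour form).** Define

$$\hat G_0=\frac1N\sum_j\frac1{z-y_j},\qquad \hat G_1=\frac1N\sum_i\frac1{z-x_i},\qquad \hat g=z(\hat G_0+\hat G_1)-\frac pN,$$

and $\hat Q=\hat G_0(z-1-\hat g)$. For $\chi$ analytic on $\mathcal D$, the residue theorem gives $T(\chi)=\langle\chi z\hat G_0\rangle/\langle\chi\hat G_0(1+\hat g)\rangle$. Equivalently,

$$T(\chi)-1=\frac{\langle\chi\hat Q\rangle}{\langle\chi z\hat G_0\rangle-\langle\chi\hat Q\rangle}.\tag{8}$$

**Step 2 (Linearization).** Let $e_k=\hat G_k-G_{k,N}$. By (6) and the uniform bound on the means, $\oint_{\mathcal C_0}|e_k|^2|dz|=O_P(N^{-2})$. Direct expansion gives

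$$\hat Q-Q_N=(z-1-g_N-zG_{0,N})\,e_0-zG_{0,N}\,e_1-ze_0(e_0+e_1).\tag{9}$$

By Lemma 2, $\langle\chi Q_N\rangle=0$ for every analytic $\chi$, including a data-dependent one. Taking $\chi=1$ in (8) shows that $T(1)\to1$ in probability.

By Fact 2, it follows that $\hat q\to q$ uniformly on $\mathcal D$ in probability. On $\mathcal D$ we have $\operatorname{Re}\hat q\ge1/T(1)$. Hence $\hat\chi=1/\hat q$ is analytic there and converges uniformly to $1/q$.

**Step 3 (Influence function).** Lemma 2 gives $zG_0/q=E/(2q)-s/2$, and both $E/q$ and $e_1$ are analytic on $\mathcal D$. Therefore (9) yields

$$
N\langle\hat\chi\hat Q\rangle=N\langle se_0\rangle+\tfrac12N\langle se_1\rangle+o_P(1),\qquad \langle\hat\chi z\hat G_0\rangle\xrightarrow{P}-\tfrac12\langle s\rangle .
$$

Now $s=z-z_0-2u$, where $u$ is analytic off $[a,b]$ and $u\sim\kappa/z$ at infinity. Thus $\langle s\rangle=-2\kappa$, and

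$$\Big\langle\frac s{z-y}\Big\rangle=y-z_0\quad(y\in I_0),\qquad\Big\langle\frac s{z-x}\Big\rangle=2u(x)\quad(x\in I_1).$$

By (8), $N(\hat\sigma^2-1)=L_N(f_*)/\kappa+o_P(1)$. Lemma 3 gives the limit $\mathcal N(0,2/\kappa)$, and $n_{\rm eff}/N^2\to\kappa$. The second assertion follows from Fact 2. ∎

### 4.3 Minimax lower bound with the exact constant

Let $\mathcal P_N(\varrho)$ consist of the rank-$r$ models $\Sigma'$ with arbitrary loadings, $|\sigma'^2-\sigma^2|\le\varrho\sigma^2$ and $\max_i|\lambda_i'-\lambda_i|\le\varrho\sigma^2$. Write $n'_{\rm eff}$ for the effective sample size of $\Sigma'$.

**Theorem 3 (Exact local minimax risk).** *Suppose Assumptions 1 and 2 hold. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For every sufficiently small $\varrho>0$,*

$$
\lim_{N\to\infty}\ \inf_{T}\ \sup_{\Sigma'\in\mathcal P_N(\varrho)}\mathbb E_{\Sigma'}\,\ell\Big(\sqrt{n'_{\rm eff}/2}\,\big(T/\sigma'^2-1\big)\Big)=\mathbb E\,\ell\big(\mathcal N(0,1)\big).
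$$

*The infimum is over all estimators based on $X$, and $\hat\sigma^2$ attains the limit.*

*Proof.* For small $\varrho$, Assumption 1 holds throughout $\mathcal P_N(\varrho)$ with margin $\eta/2$. Theorem 2 therefore gives the upper bound.

**Proof roadmap.** By (4), changing $\tau$ tilts the likelihood by $\sum_jy_j$. Random finite-rank changes of $\Lambda$ tilt it by statistics of the $x_i$ alone. We combine the two so that the total tilt approximates $L_N(f_*)$.

**Step 1 (Priors).** Let $\mathbb P$ be the law (4) with $\tau=1$ and $\Lambda=\operatorname{diag}(1/\lambda_i)$. Throughout, $\Delta$ is the function of $(O,J)$ defined by this base value of $\Omega$. Fix $\beta\in\mathbb R$ and $t_1,\dots,t_k\in(0,t_0)$, where $t_0$ is a small constant. Put

$$\tau'=1-2\beta/N,\qquad\Lambda'=\Lambda+\sum_{l\le k}t_l\xi_l\xi_l^\top .$$

Give $\Xi=(\xi_1,\dots,\xi_k)\in\mathbb R^{r\times k}$ the prior density proportional to

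$$C(\tau',\Lambda')^{-1}e^{-N\|\Xi\|_F^2/2}\,\mathbf 1\{\|\Xi\|_{\rm op}\le2\},$$

and let $\mathbb Q$ be the resulting mixture of the laws (4).

We have $\|\Lambda'-\Lambda\|_{\rm op}\le4t_0$ whatever $k$ is. So the prior is supported in $\mathcal P_N(\varrho)$ when $t_0$ is small and $N$ is large. By interlacing, the perturbation leaves the limit $H$ unchanged. Hence $n'_{\rm eff}/N^2\to\kappa$ uniformly on the support.

**Step 2 (Good event).** There is $c_0>0$ such that, for small $t_0\le c_0/8$, the event

$$\mathcal G=\{\text{all }y_j\in I_0,\ \text{all }x_i\in I_1,\ \Delta\succeq c_0I\}$$

has probability tending to one under $\mathbb P$ and under $\mathbb Q$.

To see this, couple the models through the same $Z$ and $W$. With probability tending to one, the sample eigenvalues move by at most $Ct_0+o(1)$, so Fact 2 gives the first two conditions.

On the orthogonal complement of $W$, the compression of $S$ has norm at most $(1+\sqrt{\gamma_0})^2+o_P(1)$. By Assumption 2, this is below $x_*-\eta/2$ with probability tending to one. Applying (5) with $s_-=0$ bounds the perturbed model's own matrix $\Delta'$ below by a constant $2c_0I$. Finally, $\|\Delta-\Delta'\|_{\rm op}\le4t_0+o(1)$.

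**Step 3 (Likelihood ratio).** Let $\phi_t(x)=-\frac12\ln(1+tx)$. Substitute $O\xi_l$ for $\xi_l$ and integrate in (4). On $\mathcal G$ this gives

$$\frac{d\mathbb Q}{d\mathbb P}=c_NR_N\exp\Big\{\beta\sum_jy_j+\sum_{i,l}\phi_{t_l}(x_i)\Big\},$$

where $c_N$ is deterministic and

$$
R_N=\mathbb E_\Xi\Bigg[\mathbf 1\{\|\Xi\|_{\rm op}\le2\}\bigg(\frac{\det\Delta}{\det\big(\Delta-\frac{2\beta}NI-\sum_lt_l\xi_l\xi_l^\top\big)}\bigg)^{1/2}\Bigg].
$$

In this expectation the $\xi_l$ are independent $\mathcal N(0,N^{-1}(I+t_lD)^{-1})$ vectors.

On $\mathcal G\cap\{\|\Xi\|_{\rm op}\le2\}$, the determinant ratio lies between two positive constants. Since $r<N$, the indicator equals one with probability tending to one. Bilinear forms in the $\xi_l$ with bounded matrices have variance $O(1/N)$. Sylvester's determinant identity therefore gives, uniformly on $\mathcal G$,

$$R_N=e^{\beta\rho_N(0)}\prod_l\big(1-t_l\rho_N(t_l)\big)^{-1/2}+o(1),\qquad\rho_N(t)=\tfrac1N\operatorname{tr}\big[\Delta^{-1}(I+tD)^{-1}\big].$$

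These traces concentrate under $\mathbb P$. By Lemma 1, on $\mathcal G$,

$$N\rho_N(t)=\operatorname{tr}\big[f_2\big(f_1(S)\,W\Omega W^\top f_1(S)\big)\,f_3(S)\big].$$

Here $f_1,f_2,f_3\in C_c^\infty$ satisfy $f_1=0$ on $I_0$ and $f_1=1$ on $I_1$; $f_2(0)=0$ and $f_2(x)=1/x$ on $[c_0,1]$; and $f_3(x)=1/(1+tx)$ on $I_1$.

Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Applied to the symmetric dilation of $X/\sqrt N$, this shows that $f_1(S)$ and $f_3(S)$ are $O(N^{-1/2})$-Lipschitz in $Z$. The trace above is then $O(1)$-Lipschitz in $Z$, and its law given $W$ does not depend on $W$. By the Gaussian Poincaré inequality, $\rho_N(t)$ is a deterministic quantity plus $o_P(1)$. The same follows for $R_N$.

Let $\varphi$ equal $\beta z$ on $I_0$ and $\sum_l\phi_{t_l}$ on $I_1$. By (6), the variables $e^{L_N(\varphi)}$ are uniformly integrable. The relation $\mathbb Q(\mathcal G)\to1$ now identifies the normalization:

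$$\mathbf 1_{\mathcal G}\frac{d\mathbb Q}{d\mathbb P}=\frac{e^{L_N(\varphi)}}{\mathbb Ee^{L(\varphi)}}+o_P(1)\quad\text{under }\mathbb P.\tag{10}$$

**Step 4 (Least favorable direction).** Integer combinations of the functions $\phi_t$, $0<t<t_0$, are dense in $C^1(I_1)$. Indeed, $j(\phi_{t+w/j}-\phi_t)\to w\,\partial_t\phi_t$ as $j\to\infty$, for every real $w$. So their closure contains the closed linear span of the functions $x/(1+tx)$. Differentiating in $t$ and letting $t\to0$ shows that this span contains $x,x^2,\dots$. These span a dense subspace because $0\notin I_1$.

Fix $V_0>2\kappa$, a step $d>0$ and an integer $M$. Choose integers $k_l$ and points $t_l$ for which $d^{-1}\sum_lk_l\phi_{t_l}$ is close to $u$ in $C^1(I_1)$. Let $f$ equal this function on $I_1$ and $z-z_0$ on $I_0$. By Lemma 3 and (6), we can arrange that $0<V:=\operatorname{Var}L(f)\le V_0$.

For integers $|i|\le M$, let $\mathbb Q_i$ be the mixture of Step 1 with $\beta=id$ and with $t_l$ repeated $M|k_l|+ik_l\ge0$ times. Its test function is $\varphi_i=\varphi_0+id\,f$, up to a constant on $I_0$. By (10) and Fact 3, the likelihood ratios converge jointly to $e^{L(\varphi_i)}/\mathbb Ee^{L(\varphi_i)}$. In this limiting family $L(f)$ is sufficient, and observing it is equivalent to observing $\mathcal N(id,1/V)$.

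**Step 5 (Bayes risk).** Put $T'=N(T-1)/2$. Since $\sigma'^2=1+2id/N+O(N^{-2})$, the loss under $\mathbb Q_i$ is $\ell(\sqrt{2\kappa}(T'-id))+o(1)$, uniformly in $T'$. Up to $o(1)$, the minimax risk is therefore at least

$$\mathbb E_{\mathbb P}\inf_{t\in\mathbb R}\frac1{2M+1}\sum_{|i|\le M}\mathbf 1_{\mathcal G}\frac{d\mathbb Q_i}{d\mathbb P}\,\ell\big(\sqrt{2\kappa}(t-id)\big).$$

The infimum is a nonnegative continuous function of the likelihood ratios. The lower limit is thus at least the Bayes risk of the uniform grid prior in the model $\mathcal N(id,1/V)$. This risk can only decrease when $V$ is replaced by $V_0$.

As $d\to0$ and $dM\to\infty$, the latter risk tends to the Gaussian location minimax risk $\mathbb E\ell(\mathcal N(0,2\kappa/V_0))$ (van der Vaart, 1998, Chapter 8). Let $V_0\downarrow2\kappa$. ∎

## 5 Discussion

The following comparison is proved in the appendix.

**Proposition 1 (Comparison with earlier bounds and estimators).** *Suppose Assumption 1 holds.*

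1. *The effective sample size satisfies*
$$n_{\rm eff}\le(p-r)\Big\{N-\sum_{i\le r}\Big(1+\frac{\sigma^2}{\theta_i}\Big)^2\Big\}$$
*for large $N$. Moreover, $n_{\rm eff}/\{N(p-r)\}\to1$ if and only if $r/N\to0$.*
2. *The noise-subspace average satisfies $\hat\sigma_0^2/\sigma^2=1-N^{-1}\sum_i\lambda_i/\theta_i+O_P(1/N)$.*
3. *If $H_N$ converges and $r/N$ has a positive limit, Mestre's estimator of $\sigma^2$ has strictly larger asymptotic variance than $\hat\sigma^2$.*

**Why the estimator must change.** By part 2, $\hat\sigma_0^2$ misses the rate $1/N$ as soon as $r\to\infty$, and it is inconsistent when $r\asymp N$. No sharper analysis of that estimator could remove the correction in (1).

**Signal independence.** The rate in Theorem 1 does not depend on the signal. At proportional rank the optimal constant does: each unknown factor costs at least $(1+\sigma^2/\theta_i)^2$ of the $N$ observations. The standard error $4\sqrt2\,\hat\sigma^4/\{N(\hat b-\hat a)\}$ accounts for this loss without estimating any factor strength.

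## 6 Conclusion

Above a constant multiple of the detection threshold, the eigengap correction in PPLS noise estimation can be removed in finite samples. In proportional dimension, the width of the noise bulk determines the optimal variance, and the estimator (3) attains it. Two problems are left open.

**OP1 (Optimality under separation alone).** Theorem 3 uses Assumption 2 only to bound $\Delta$ from below. We do not know whether Assumption 1 suffices when $r\asymp N$.

**OP2 (Non-Gaussian noise and the second view).** Like (1), our results concern one Gaussian view. Lemma 1 does not cover other noise laws or the information carried by the cross-covariance.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 2

Analyticity up to the boundary follows by running the argument with a slightly larger circle.

**Step 1 (Conformal coordinate).** By Fact 1, $\Gamma=\alpha(\mathcal C_0)$ is a positively oriented Jordan curve. It meets the real axis once to the left of $\alpha_a$ and once in $(\alpha_b,\alpha_*)$. Inside $\Gamma$, the only singularity of $\psi$ is a simple pole at $1$, with residue $\gamma_0$.

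By the argument principle, $\psi-z$ has exactly two zeros inside $\Gamma$ for each $z$ inside $\mathcal C_0$. For $z=a$ and $z=b$, these are the double zeros $\alpha_a$ and $\alpha_b$. Hence $(\psi-a)(\psi-b)$ has a meromorphic square root inside $\Gamma$, which we choose to equal $s\circ\psi$ on $\Gamma$.

Thus $v\circ\psi$ extends from $\Gamma$ to a meromorphic function $\mathcal V$ on its interior, with $\mathcal V+\kappa/\mathcal V=\psi-z_0$. This identity shows that $\mathcal V$ has a simple zero or a simple pole at $1$, and no other zeros or poles. Its winding number along $\Gamma$ is one, so it has a zero.

Since $\mathcal V$ maps $\Gamma$ bijectively onto $v(\mathcal C_0)$, it maps the interiors conformally. Its inverse $A$ has the properties in part 1. Comparing residues in $\psi(A(w))=z_0+w+\kappa/w$ gives $A'(0)=\gamma_0/\kappa$.

**Step 2 (The two branches).** For $z\in\mathcal D$, both $u$ and $v$ lie in $\mathcal D'$, and they are interchanged across $[a,b]$. By Morera's theorem, every symmetric analytic function of $(u,v)$ is analytic in $z\in\mathcal D$.

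With $A=A(w)$, define

$$B(w)=\psi(A)\Big(1-\frac1A\Big)=\gamma_0+(A-1)\Big(1+\int\frac{\lambda\,d\nu}{A-\lambda}\Big).$$

This function is analytic on $\mathcal D'$, with $B(0)=\gamma_0$. Fact 1 gives $B(v)=z-1-g$.

The function $B(u)-zG_0$ is analytic off $[a,b]$ and vanishes at infinity. On $\mathcal D$ it equals $B(u)+B(v)-z+1-\gamma+zG_1$, which is analytic. By Liouville's theorem, $B(u)=zG_0$. Comparing coefficients of $1/z$ gives $\int y\,d\mu_0=\kappa B'(0)$, which is part 3.

**Step 3 (The identities).** The product $zQ=B(u)B(v)$ is analytic on $\mathcal D$. As $z\uparrow0$, its two factors tend to $(\gamma-1)_+$ and $-(1-\gamma)_+$. The product therefore vanishes at zero, and $Q$ is analytic.

Likewise, $q_0=(B(v)-B(u))/(v-u)$ is analytic on $\mathcal D$, and

$$sq_0=z-1-g-zG_0=z-1+\gamma-2zG_0-zG_1.$$

Apply Cauchy's formula to $q_0$ on $\mathcal C_0$ and expand the contour. The circle at infinity contributes $1$, and the singularities of $G_1$ contribute $\int x\,d\mu_1(x)/\{(x-z)s(x)\}$. Thus $q_0=q$. Finally, $E=B(u)+B(v)$ is analytic. ∎

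### A.2 Proof of Lemma 3

On $\mathcal C$, write $f_F=F(u)+F(v)\mathbf 1_{\mathcal C_0}$, and consider the inner integral in Fact 3, divided by $2\pi i$.

The second summand contributes zero. Indeed, $F\circ\mathcal V$ is analytic inside $\Gamma$, while $\alpha(z')$ lies outside $\Gamma$. For the first summand, expand the contour to infinity. The only singularity is at $z=z'$, where the kernel is $(z-z')^{-2}+O(1)$. The inner integral is therefore $-(F\circ u)'(z')$. This is analytic inside $\mathcal C_1$, so

$$\operatorname{Var}L(f_F)=-2\big\langle(F(u)+F(v))(F\circ u)'\big\rangle=-\frac1{\pi i}\oint_{|w|=\sqrt\kappa}F(w)\,dF(\kappa/w)=2\sum_kkF_k^2\kappa^k .$$

For the mean of $L(f_*)$, expanding the contour shows that $\oint_{\mathcal C}u\,\alpha''/\alpha'\,dz=0$. On $\mathcal C_0$ we have $\alpha'=A'(v)\,v^2/(v^2-\kappa)$, and $A'$ has no zeros. Hence

$$\langle v\,\alpha''/\alpha'\rangle=\frac1{2\pi i}\oint_{v(\mathcal C_0)}w\Big(\frac{A''(w)}{A'(w)}+\frac2w-\frac1{w-\sqrt\kappa}-\frac1{w+\sqrt\kappa}\Big)dw=0 .$$

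Thus $\mathbb EL(f_*)=0$. ∎

### A.3 Proof of Proposition 1

**Part 1.** Apply Lemma 2 to $H_N$, suppressing the subscript. If $w$ is not real and $|w|=\sqrt\kappa$, then $A(w)$ is not real but $\psi(A(w))$ is. Since

$$\operatorname{Im}\psi(\alpha)=\operatorname{Im}\alpha\,\Big(1-\int\lambda^2|\alpha-\lambda|^{-2}dH\Big),$$

we get $\int\lambda^2|A(w)-\lambda|^{-2}dH=1$. Average over the circle, and apply the mean value inequality to the analytic functions $w/(A(w)-1)$ and $1/(A(w)-\lambda)$. This gives

$$1\ge\frac{\gamma_0}{\kappa A'(0)^2}+\int\frac{\lambda^2\,d\nu}{(\lambda-1)^2}=\frac{n_{\rm eff}}{Nm}+\frac1N\sum_i\frac{\lambda_i^2}{\theta_i^2}.$$

In particular $n_{\rm eff}\le m(N-r)$. If $r/N\to0$, every limit has $\nu=0$, and then $\kappa=\gamma_0$.

**Part 2.** Combine part 3 of Lemma 2 for $H_N$ with Fact 3.

**Part 3.** In contour form, Mestre's estimator is $\hat\sigma_M^2=(N/m)\langle z\hat\alpha'/\hat\alpha\rangle$, where $\hat\alpha=z/(1+\hat g)$ (Yao et al., 2011). With $\alpha_N$ in place of $\hat\alpha$, this expression equals $1$, by the residue of $\psi_N(\alpha)/\alpha$ at $1$. Integration by parts gives

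$$N(\hat\sigma_M^2-1)=\frac{N^2}m\Big\langle\ln\frac{1+\hat g}{1+g_N}\Big\rangle=\frac N{\gamma_0}\big\langle\alpha\,(e_0+e_1)\big\rangle+o_P(1).$$

Put $F=(A-1)/\gamma_0$, so that $\alpha/\gamma_0=1/\gamma_0+\{F(u)+F(v)\}-F(u)$. The constant contributes nothing, by Fact 2. Cauchy's formula then identifies the right side as $L_N(f_F)+o_P(1)$.

Since $F_1=1/\kappa$, Lemma 3 gives the asymptotic variance

$$\frac2\kappa+2\sum_{k\ge2}kF_k^2\kappa^k .$$

This equals the variance $2/\kappa$ of $N(\hat\sigma^2-1)$ only if $A$ is affine. In that case $\psi$ is rational with $1$ as its only finite pole, which forces $\nu=0$. ∎
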